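\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\E}{\mathbf{E}}

\title{On a direct proof of strong consistency\\ in optional regression models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a regression model in which the observed process is an optional semimartingale and the filtration need not satisfy the usual conditions. Abdelghani, Melnikov and Pak proved that the structural least squares (LS) estimator in this model is strongly consistent. We derive their theorem, and the strong law of large numbers behind it, from Doob's inequality and a geometric series. The proof uses no Kronecker lemma, no integration by parts and no martingale convergence theorem, and it works under a weaker condition on the jumps.
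\end{abstract}

\section{Introduction}

Regression models in discrete and continuous time can be treated together by writing the observations as a drift, linear in an unknown parameter, plus a martingale. The error of the LS-estimator is then a local martingale divided by an increasing process, so strong consistency is a form of the Strong Law of Large Numbers (SLLN); see \cite{LS}, \cite{Mel}. Abdelghani, Melnikov and Pak \cite{AMP} carried this theory over to filtrations that are not right-continuous, where a trajectory may jump on both sides of the same instant. Their main result is the consistency theorem \cite[Theorem 3.2]{AMP}, which rests on an SLLN for optional local martingales \cite[Theorem 3.1]{AMP}.

The only proof known to us in this generality is the one in \cite{AMP}, which follows Liptser's scheme \cite{Lip}. To obtain $N_t/A_t\to0$, one first shows that an auxiliary integral of $(1+A)^{-1}$ with respect to $N$ converges. This requires a theorem on the convergence sets of optional local martingales, stated in \cite{AMP} without proof. One then returns to $N$ by a stochastic Kronecker lemma, which requires the optional integration by parts formula and an averaging argument of Toeplitz type.

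Here both stages are replaced by one estimate. We switch the integrand off when $1+A$ exceeds $2^k$, divide it by $2^k$, and bound the supremum of the resulting integral. The bounds add up as a geometric series, so the suprema tend to zero, and this is the SLLN.

The ingredients are classical. Dyadic grouping with a maximal inequality goes back to Kolmogorov's proof of his strong law. The closest work in method is that of Fazekas and Klesov \cite{FK} (see also \cite{Faz}), who deduce strong laws from maximal inequalities for sequences with deterministic normalizers and deterministic moment bounds. Separating small from large jumps, and cutting off a compensator at a fixed level, are standard devices, also used to prove theorems on convergence sets \cite{LS}. Our contribution is to put the dyadic levels into the integrand. There they accommodate a random normalizer, an almost sure hypothesis and both kinds of jumps, without any analysis of the times at which the levels are crossed.

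Section 2 describes the model and proves the one auxiliary inequality. Section 3 proves the SLLN and strong consistency. The last two sections are supplements: Section 4 treats the sequential estimator of \cite{AMP}, whose definition needs a correction, and Section 5 shows that our condition is strictly weaker than the original one.

\section{The regression model in the optional setting}

Let $(\Omega,\mathcal F,(\mathcal F_t)_{t\ge0},\mathbf P)$ be a stochastic basis without the usual conditions. Indistinguishable processes are identified, and increasing processes are finite and non-negative. A \emph{pair} $h=(h^r,h^g)$ consists of a predictable process $h^r$ and an optional process $h^g$. Operations on pairs, including indicators and inequalities, are componentwise. If $Z$ has right-continuous part $Z^r$ and left-continuous part $Z^g$, then
\[
h\circ Z_t=\int_{]0,t]}h^r_s\,dZ^r_s+\int_{[0,t[}h^g_s\,dZ^g_{s+}.
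\]
A relation between pairs holds \emph{up to time $t$} if it holds on $]0,t]$ for the first components and on $[0,t[$ for the second. A process $A$ is \emph{strongly predictable} if $\bar A:=(A_s,A_{s+})_{s\ge0}$ is a pair. If $A$ is also increasing, then
\begin{equation}\label{mono}
\bar A\le A_t\quad\text{up to time }t.
\end{equation}

The model and the structural LS-estimator of \cite{AMP} are
\begin{equation}\label{model}
X_t=\theta\,(f\circ a_t)+M_t,\qquad
\theta_t=\frac{f\circ X_t}{F_t},\qquad F_t=f^2\circ a_t .
\end{equation}
Here $\theta\in\mathbb R$ is unknown, $f$ is a pair, $a$ and $F=F^r+F^g$ are increasing and strongly predictable, and $M$ is an optional local martingale. As in \cite{AMP}, the definition of $\theta_t$ presupposes that $F_t>0$ and that the local martingale $f\circ M$ is defined.

Let $M^c$ be the continuous part of $M$. Let $\mu^r,\mu^g$ be the random measures of the jumps $\Delta M_s=M_s-M_{s-}$ and $\Delta^+M_s=M_{s+}-M_s$, and let $\nu^r,\nu^g$ be their compensators. A star denotes integration of a function $W(\omega,s,x)$ against one of these measures. For the index $r$, $W$ is predictable and $s\in\,]0,t]$. For the index $g$, $W$ is optional and $s\in[0,t[$. Thus
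\begin{equation}\label{decomp}
h\circ M_t=\int_0^t h^r_s\,dM^c_s+\sum_{i\in\{r,g\}}(h^ix)*(\mu^i-\nu^i)_t ,
\end{equation}
and $h=(1,1)$ gives the canonical decomposition of $M-M_0$. Put $\psi(x)=x^2\wedge|x|$ and
\[
\Gamma_t(h)=\int_0^t(h^r_s)^2\,d\langle M^c\rangle_s+\psi(h^rx)*\nu^r_t+\psi(h^gx)*\nu^g_t .
\]
The local martingale \eqref{decomp} is defined, in particular, if $\E\Gamma_\infty(h)<\infty$. Whenever it is defined, $\Gamma(h)$ is finite, increasing and strongly predictable. We take its first two terms as its right-continuous part and the third as its left-continuous part. Since $c^2\le c$ and $\psi(cx)\le c\psi(x)$ for $c\in[0,1]$,
\begin{equation}\label{scale}
\Gamma(\lambda h)\le\lambda\circ\Gamma(h)\qquad\text{for every pair }0\le\lambda\le1 .
\end{equation}

Besides linearity, we use the following facts, which belong to the construction of the integrals (see \cite{G81}, \cite{G85}, \cite{AM}, and \cite[Section II.1]{JS} for the right-continuous case).
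\begin{itemize}
\item[(a)] $\E\,|W|*\mu^i_\infty=\E\,|W|*\nu^i_\infty$. If $|W|*\nu^i$ is locally integrable, then $W*(\mu^i-\nu^i)$ is the pathwise difference $W*\mu^i-W*\nu^i$.
\item[(b)] If $\E\,W^2*\nu^i_\infty<\infty$, then $W*(\mu^i-\nu^i)$ is a martingale whose second moments are bounded by this number. It is right-continuous for $i=r$ and left-continuous for $i=g$. The same holds for the continuous process $\int h^r\,dM^c$, with the bound $\E\int_0^\infty(h^r)^2d\langle M^c\rangle$.
\item[(c)] For two integrands $h,h'$, almost surely and for all $t$: if $h=h'$ up to time $t$, then $h\circ M_t=h'\circ M_t$.
\end{itemize}
To see (c), apply \eqref{decomp} to $h-h'$. The continuous term vanishes as long as its bracket does. Each jump term $W*(\mu^i-\nu^i)$ is, along a subsequence, the a.s.\ locally uniform limit of the pathwise integrals of $WI_{\{|W|>1/n\}}$, and these vanish as long as $W$ does.

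The next lemma is Doob's inequality with the large jumps set aside. We write $Z^*=\sup_t|Z_t|$.

\begin{lemma}\label{max}
If $\E\Gamma_\infty(h)<\infty$, then
$\E\big[1\wedge(h\circ M)^*\big]^2\le16\,\E\Gamma_\infty(h)$.
\end{lemma}

\begin{proof}
For $i=r,g$ let $W^i=h^ix$, and put
\begin{gather*}
S_c=\int h^r\,dM^c,\qquad S_i=\big(W^iI_{\{|W^i|\le1\}}\big)*(\mu^i-\nu^i),\\
U=\sum_{i}\big(|W^i|I_{\{|W^i|>1\}}\big)*(\mu^i+\nu^i)_\infty .
\end{gather*}
By \eqref{decomp} and (a), $(h\circ M)^*\le S_c^*+S_r^*+S_g^*+U$. Therefore
\[
\big[1\wedge(h\circ M)^*\big]^2\le4\big[(S_c^*)^2+(S_r^*)^2+(S_g^*)^2+U\big].
\]
This is trivial if $U\ge1$, and otherwise follows from the Cauchy--Schwarz inequality and $U^2\le U$. The three suprema on the right may be taken over rational times, so the ordinary $L^2$ inequality of Doob applies. By (b), their squares have total expectation at most four times the contribution of $M^c$ and of the sets $\{|W^i|\le1\}$ to $\E\Gamma_\infty(h)$. By (a), $\E U$ is twice the remaining contribution.
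\end{proof}

\section{Strong consistency}

We first prove the SLLN. The second assertion below is \cite[Theorem 3.1]{AMP}.

\begin{theorem}\label{slln}
Let $M$ be an optional local martingale, $f$ a pair for which $f\circ M$ is defined, and $A$ an increasing strongly predictable process. Put $V=\Gamma\big(f/(1+\bar A)\big)$. Then, as $t\to\infty$,
\[
A_t^{-1}(f\circ M_t)\to0\quad\text{a.s. on }\{A_\infty=\infty,\ V_\infty<\infty\}.
\]
In particular, $A_t^{-1}M_t\to0$ a.s.\ if $A_\infty=\infty$ a.s.\ and, for some $q\in[1,2]$,
\[
\int_0^\infty\frac{d\langle M^c\rangle_s}{(1+A_s)^2}
+\Big|\frac{x}{1+A_s}\Big|^q*\nu^r_\infty
+\Big|\frac{x}{1+A_{s+}}\Big|^q*\nu^g_\infty<\infty\quad\text{a.s.}
\]
\end{theorem}

\begin{proof}
Fix $m\in\mathbb N$. On every trajectory,
\begin{equation}\label{cut}
I_{\{\bar V\le m\}}\circ V_\infty\le m .
\end{equation}
Indeed, let $T=\sup\{s:V_s\le m\}$. The left side is the largest of $V_{T-},V_T,V_{T+}$ that does not exceed $m$, where $V_{0-}=0$ and all three mean $V_\infty$ if $T=\infty$.

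For $k=0,1,\dots$ define the pairs
\[
\lambda_k=\frac{1+\bar A}{2^k}\,I_{\{1+\bar A\le2^k,\ \bar V\le m\}},
\qquad h_k=\lambda_k\,\frac{f}{1+\bar A}.
\]
Then $0\le\lambda_k\le1$, and summing the geometric series gives $\sum_k\lambda_k\le2I_{\{\bar V\le m\}}$. By \eqref{scale} and \eqref{cut},
\[
\sum_k\Gamma_\infty(h_k)\le\sum_k\lambda_k\circ V_\infty\le2m .
\]
Lemma \ref{max} now gives $\E\sum_k[1\wedge(h_k\circ M)^*]^2\le32m$. Hence $(h_k\circ M)^*\to0$ a.s.

Given $t$, let $k=k(t)$ be the least integer with $1+A_t\le2^k$. On $\{V_\infty\le m\}$ we have $h_k=2^{-k}f$ up to time $t$, by \eqref{mono}. So by (c), outside one null set and for all $t$,
\[
\frac{|f\circ M_t|}{1+A_t}=\frac{2^k}{1+A_t}\,|h_k\circ M_t|\le2\,(h_k\circ M)^*
\quad\text{on }\{V_\infty\le m\}.
\]
If $A_\infty=\infty$, then $k(t)\to\infty$ and the right side tends to zero. Taking the union over $m$ proves the first assertion. For the second, take $f=(1,1)$ and use $\psi(x)\le|x|^q$.
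\end{proof}

\medskip
We can now deduce the main theorem of \cite{AMP}.

\begin{theorem}\label{cons}
In the model \eqref{model}, let $F_\infty=\infty$ a.s.\ and, for some $q\in[1,2]$,
\begin{equation}\label{cond}
\int_0^\infty\frac{(f^r_s)^2\,d\langle M^c\rangle_s}{(1+F_s)^2}
+\Big|\frac{f^r_s\,x}{1+F^r_s}\Big|^q*\nu^r_\infty
+\Big|\frac{f^g_s\,x}{1+F^g_s}\Big|^q*\nu^g_\infty<\infty\quad\text{a.s.}
\end{equation}
Then $\theta_t\to\theta$ a.s.\ as $t\to\infty$.
\end{theorem}

\begin{proof}
Since $F^r_s\le F_s$, $F^g_s\le F_{s+}$ and $\psi(x)\le|x|^q$, condition \eqref{cond} implies
\begin{equation}\label{weak}
\Gamma_\infty\big(f/(1+\bar F)\big)<\infty\quad\text{a.s.}
\end{equation}
By \eqref{model}, $\theta_t-\theta=F_t^{-1}(f\circ M_t)$. Apply Theorem \ref{slln} with $A=F$.
\end{proof}

\section{Sequential LS-estimators}

Estimators of fixed accuracy are obtained by observing until $F$ reaches a level $H>0$ and giving the last observation a fractional weight; see \cite{MN}, \cite{GK} for the right-continuous case. In \cite[Theorem 4.1]{AMP}, both jumps at $\tau_H=\inf\{t:F_t\ge H\}$ receive the same weight $\beta_H$, determined by
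\[
F_{\tau_H-}+\beta_H(\Delta F_{\tau_H}+\Delta^+F_{\tau_H})=H .
\]
With this choice the estimator can be biased, so that statement needs a correction.

\begin{example}\rm
Let $\varepsilon=\pm1$ be a fair sign revealed at time $1$. Take $M_t=\varepsilon I_{\{t\ge1\}}$, $a^r_t=tI_{\{t\ge1\}}$, $a^g_t=I_{\{t>1\}}$, $f^r=1$ and $f^g_t=I_{\{t\ge1,\,\varepsilon=1\}}$. Then $d\langle M\rangle\le da$ and $F_\infty=\infty$. Also $f^2=f$, so it does not matter that the estimator in \cite{AMP} is printed with $f^2\circ X$ in place of $f\circ X$. For $H=1$ we get $\tau_H=1$ and $\beta_H=1/(1+I_{\{\varepsilon=1\}})$. The estimator equals $\theta+\beta_H\varepsilon$, and its mean is $\theta-1/4$.
\end{example}

The classical argument works once the two jumps are weighted separately. Put $\rho(u,v)=(v\wedge H-u\wedge H)/(v-u)$ for $u<v$, and $\rho(u,u)=I_{\{u<H\}}$. Define
\[
w_s=\big(\rho(F_{s-},F_s),\,\rho(F_s,F_{s+})\big),\qquad
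\hat\theta_H=H^{-1}\,(wf)\circ X_\infty .
\]
Since $F$ is strongly predictable, $w$ is a pair. It takes values in $[0,1]$, equals $1$ before $\tau_H$ and vanishes after $\tau_H$. We state the assumption $d\langle M\rangle/da\le\xi$ of \cite{AMP} in the integrated form in which it is used there.

\begin{theorem}
Let $M$ be locally square integrable and $F_\infty=\infty$ a.s. Suppose that $\xi F-f^2\circ\langle M\rangle$ is non-decreasing for an integrable random variable $\xi\ge0$. Then
\[
\tau_H<\infty\ \text{ a.s.},\qquad \E\hat\theta_H=\theta,\qquad
\mathbf{Var}\,\hat\theta_H\le H^{-1}\E\xi .
\]
\end{theorem}

\begin{proof}
The first claim follows from $F_\infty=\infty$. By construction $w\circ F=F\wedge H$, so $\hat\theta_H=\theta+H^{-1}N_\infty$ with $N=(wf)\circ M$. The components of $w$ differ at most at $\tau_H$. Hence its integrals against an increasing process do not depend on how the continuous part of that process is split, and
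\[
\langle N\rangle_\infty=w^2\circ(f^2\circ\langle M\rangle)_\infty\le\xi\,(w\circ F_\infty)=\xi H .
\]
Thus $N$ is a square integrable martingale with $\E N_\infty=0$ and $\E N_\infty^2\le H\,\E\xi$.
\end{proof}

\section{An extension and an example}

The proof of Theorem \ref{cons} uses \eqref{cond} only through \eqref{weak}. It gives consistency almost surely on the event where $F_\infty=\infty$ and the quantity in \eqref{weak} is finite, whatever the probability of that event. The following example shows that \eqref{weak} is strictly weaker than \eqref{cond}.

\begin{example}\rm\textbf{Risk process with heavy-tailed claims.}
Let $X_t=\theta t+M_t$, so that $f=(1,1)$ and $F_t=t$. Let $\langle M^c\rangle_t=\sigma^2t$ and $\nu^i(ds,dx)=ds\,K^i(dx)$, where the finite measures $K^r\ne0$ and $K^g$ describe claims and gains. We have
\[
\int_0^\infty\psi\Big(\frac{x}{1+s}\Big)ds=
\begin{cases}x^2,&|x|\le1,\\ |x|(1+\log|x|),&|x|>1.\end{cases}
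\]
So \eqref{weak} holds as soon as $|x|\log^+|x|$ is integrable with respect to $K^r$ and $K^g$. Condition \eqref{cond} fails for $q=1$, and it fails for every $q>1$ if $K^r$ has no finite moment of order greater than one.
\end{example}

\end{document}
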